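# Closing the Coverage Gap in Backward Conformal Prediction for All Rational Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward Conformal Prediction (BCP) lets a user control the size of a prediction set and reports a miscoverage level. Its coverage bound is approximate, and a score transformation tightens it for one size rule declared in advance. No e-value can be tight for two sizes under all distributions. We show that this obstacle disappears for rational users, who pick the best pair of size and level according to an unknown preference. We construct a randomized menu of levels under which the BCP bound and post-hoc validity hold exactly, with a vanishing coverage gap, for all such users. With $K\ge1/\varepsilon$ labels, a gap of $\varepsilon$ takes $\tilde\Theta(\varepsilon^{-5/2})$ calibration points for convex size costs, $\tilde\Theta(\varepsilon^{-3})$ for increasing size costs, and $\tilde\Theta(K\varepsilon^{-3})$ for arbitrary preferences. The lower bounds arise because a valid and tight menu must solve regression over the preference class. Without rationality, the required sample size is exponential in $1/\varepsilon$.

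## 1 Introduction

A prediction set is useful only if someone can act on it. Conformal prediction (Vovk, Gammerman and Shafer, 2005) fixes the coverage and leaves the size uncontrolled. Backward Conformal Prediction (Gauthier, Bach and Jordan, 2025) constrains the size and reports a level $\tilde\alpha$. It is built on e-values, so the size can be chosen after the data and the test case have been seen.

This freedom has two costs. The intended bound $\mathbb P(\text{miss})\le\mathbb E[\tilde\alpha]$ rests on a Taylor approximation, and Markov's inequality can put $\mathbb E[\tilde\alpha]$ far above the miscoverage. Liu, Zeng and Wei (2026) reduce this coverage gap with a score transformation, ST-BCP. Their transformation is tailored to a known size rule. It leaves open whether a report can be valid and tight when the user chooses the size *after reading the report*.

In this work, we answer this question. An e-value protects against every choice, including one made with knowledge of the true label. We instead protect all users who choose consistently with a preference for small sets and low levels. A small random perturbation of the reported levels makes such choices predictable from a coarse description of the preference. We can then calibrate against all descriptions at once.

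For example, a diagnostic system may show a level for every length of its shortlist. Doctors weigh length against risk differently, and the system does not know how. Each is drawn to entries whose level happens to be too low, so validity for each fixed length is not enough. Our guarantee applies to the entry that each doctor actually selects.

The contributions are as follows.

1. We give a procedure that satisfies the BCP bound and post-hoc validity exactly. Its gap is controlled by the metric entropy of the preference class (Theorem 3.1).
2. We show that any procedure with a small gap solves a regression problem over that class. This gives sharp sample sizes, up to logarithms, for four natural classes (Theorems 3.3 and 3.4).
3. We show that rationality is essential. Serving every function of the report takes exponentially many samples (Theorem 3.5).

## 2 Preliminaries

Let $K=|\mathcal Y|\ge2$ and $[K]=\{1,\dots,K\}$. The calibration set $D=((X_t,Y_t))_{t\le n}$ and the test point $(X,Y)$ are i.i.d. from an arbitrary law $P$. The letter $C$ denotes universal constants.

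**Nested Sets.** A fixed non-conformity score orders the labels at each $x$, with ties broken by a fixed rule. The set of size $k$ contains the first $k$ labels. Let $R$ be the rank of $Y$ and $R_t$ the rank of $Y_t$. Write
$$Z_k=\mathbb I(R>k),\qquad \pi_k(x)=\mathbb P(R>k\mid X=x).$$

**Backward Conformal Prediction.** Let $Z$ be the miss indicator of the selected set and $\tilde\alpha$ its reported level. The two guarantees of interest are
$$\mathbb P(Z=1)\le\mathbb E[\tilde\alpha],\tag{1}$$
$$\mathbb E[Z/\tilde\alpha]\le1.\tag{2}$$
BCP obtains the post-hoc guarantee (2) from an e-variable $E$, which satisfies $\mathbb E[E(Y)]\le1$. The level $A_k$ of size $k$ is the reciprocal of the smallest e-value outside the set, so $Z_k/A_k\le E(Y)$ for every $k<K$.

Guarantee (1) does not follow. Consider a rule that does not depend on $D$ and has conditional miscoverage $p(X)>0$. Under the transformation that Liu et al. identify as optimal, their closed-form level has mean $(n(\mathbb E\sqrt p)^2+1)/(n+1)$. Its limit is strictly below the miscoverage $\mathbb E p$ unless $p$ is constant.

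A second limitation applies to every e-variable, and hence to every score transformation.

**Proposition 2.1.** *Let $R$ be uniform on $\{1,2,3\}$ and independent of $X$. Let $A_1,A_2>0$ be computed without the test label and satisfy $\mathbb E\max_{k\le2}Z_k/A_k\le1$. Then, for every $n$,*
$$\max_{k\le2}\{\mathbb EA_k-\mathbb P(R>k)\}>1/5.$$

*Proof.* Suppose not. By independence and Jensen's inequality,
$$1\ge\tfrac13\mathbb E[1/A_1]+\tfrac13\mathbb E[1/A_2]\ge\tfrac1{2.6}+\tfrac1{1.6}>1.\qquad\square$$

Closing the gap for several sizes therefore requires a different route to (2).

## 3 Method

### 3.1 The General Formulation

**Menus and Users.** A procedure maps $D$, $X$ and independent randomness to a *menu* $A\in[0,2]^K$, with one level per size. Levels above one are allowed but vacuous.

A *preference* is a loss $U:[K]\times\mathbb R\to\mathbb R$ that is nondecreasing in the size and in the level. For $k\ne k'$, write $(k,a)\succ_U(k',a')$ if $U(k,a)<U(k',a')$, or if the losses are equal and $k<k'$. A nondecreasing *size cost* $c$, normalized by $c(1)=0$, gives the preference $U(k,a)=a+c(k)$. A target level $\alpha$ corresponds to $U(k,a)=k+K\,\mathbb I(a>\alpha)$.

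We also fix $M\ge1$ *reference rules* $\mathcal T:\mathcal X\to[K]$, such as constant sizes or entropy-based rules. Tightness for these rules is what forces a menu to adapt to the features.

A *user* is a pair $(I,U)$. The set $I(x)$ of admissible sizes is $[K]$, $\{1,\dots,\mathcal T(x)\}$ or $\{\mathcal T(x)\}$, for a reference rule $\mathcal T$. The user selects the $\hat k\in I(X)$ whose entry $(\hat k,A_{\hat k})$ is best under $\succ_U$. Then $\tilde\alpha=A_{\hat k}$ and $Z=Z_{\hat k}$. For a class $\mathcal U$ of preferences, define
$$\mathrm{GAP}=\sup_P\ \sup_{I,\ U\in\mathcal U}\ \big|\mathbb E[\tilde\alpha]-\mathbb P(Z=1)\big|.$$
The procedure knows $\mathcal U$. It never observes the user's preference or choices.

**Preference Entropy.** A preference $V$ *$\delta$-approximates* $U$ if, for all $k\ne k'$ and $a,a'\in[0,2]$,
$$(k,a+\delta)\succ_V(k',a'-\delta)\ \Longrightarrow\ (k,a)\succ_U(k',a').\tag{3}$$
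A *$\delta$-net* contains a $\delta$-approximation of every $U\in\mathcal U$. Let $H(\delta)$ be the logarithm of the size of a smallest $\delta$-net. It is always finite (Appendix C).

Fix $0<\varepsilon\le1/4$ and set
$$J=\lceil\log_2(8/\varepsilon^2)\rceil,\qquad \delta_j=\frac{2^{-j}\varepsilon}{8\log(2K)},\qquad \Gamma=\log\frac{100M}{\varepsilon}+\sum_{j=0}^J2^{-j}H(\delta_j).$$
Let $\mathcal V_j$ be a smallest $\delta_j$-net.

**Randomized Menu.** For a probability vector $q$ on ranks, let $\bar q_k=\sum_{r>k}q_r$ and
$$A_k=\bar q_k+2\varepsilon-\zeta_k.\tag{4}$$
The $\zeta_k$ are independent exponential variables of mean $\varepsilon/\log(2K)$, conditioned to lie in $[0,\varepsilon]$. Thus $\bar q_k+\varepsilon\le A_k\le\bar q_k+2\varepsilon$.

Call $k\in I(x)$ a *$\delta$-clear winner* for $V$ if $(k,A_k+\delta)\succ_V(k',A_{k'}-\delta)$ for every other $k'\in I(x)$. There is at most one. By (3), it is the choice of every user $(I,U)$ such that $V$ $\delta$-approximates $U$.

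**Bets.** Let $\mathcal G$ consist of $g_0(a)=1/(a-\varepsilon/2)$ and the functions $\pm\mathbb I(a\le i\varepsilon)$ for $1\le i\le\lceil2/\varepsilon\rceil$. A *bet of scale* $j\in\{0,\dots,J\}$ is a tuple $f=(I,V_0,\dots,V_j,g)$ with $V_i\in\mathcal V_i$ and $g\in\mathcal G$.

The bet is *active* if $V_j$ has a $\delta_j$-clear winner $v$ and no $V_i$ with $i<j$ has a $\delta_i$-clear winner. Its payoff at rank $r$ is
$$y_f(x,q,r)=\frac{2^j\varepsilon}{24}\,\mathbb E_\zeta\Big[\mathbb I(f\text{ active})\,g(A_v)\,\big(\mathbb I(r>v)-\bar q_v\big)\Big].$$
Its initial weight $\omega_f$ is $2^{-j-1}$ divided by the number of bets of scale $j$.

> **Algorithm 1: Randomized menu for BCP**
>
> 1. Set $W_{1,f}=\omega_f$ and $m=\lceil2n^2\log K\rceil$.
> 2. For $t=1,\dots,n$:
>    - For a feature $x$, define $G_{t,x}(q,r)=\sum_fW_{t,f}\,y_f(x,q,r)\big/\sum_fW_{t,f}$.
>    - Starting from the uniform vector $q^1$, iterate $q^{s+1}_r=q^s_r\,(1+G_{t,x}(q^s,r)/n)$. Denote the iterates by $q^s_{t,x}$.
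>    - Define $y_{t,f}(x,r)=\frac1m\sum_{s\le m}y_f(x,q^s_{t,x},r)$.
>    - Update $W_{t+1,f}=W_{t,f}\,(1+y_{t,f}(X_t,R_t))$.
> 3. For each test case, draw fresh uniform indices $t\in[n]$ and $s\in[m]$, and fresh noise $\zeta$. Output the menu (4) with $q=q^s_{t,X}$.

**Theorem 3.1.** *Suppose $n\ge1200\,\Gamma/\varepsilon^2$. For every $P$ and every user with $U\in\mathcal U$, Algorithm 1 satisfies (1), (2) and*
$$\big|\mathbb E[(\tilde\alpha-Z)\,\mathbb I(\tilde\alpha\le\beta)]\big|\le3\varepsilon\qquad\text{for all }\beta\in\{\varepsilon,2\varepsilon,\dots\}.\tag{5}$$
*In particular, $\mathrm{GAP}\le3\varepsilon$. The user $(I,U)$ may be selected as any measurable function of $D$. Moreover, with probability at least $1-e^{-n\varepsilon^2/1200}$, all three statements hold conditionally on $D$ for all users simultaneously.*

The proof is in Appendix A. It requires no assumption on the score and no stability of the selected user. Statement (5) shows that the report is also tight on the cases that pass a safety threshold $\beta$.

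**Remark 3.2.** The menu also leads to good choices. For a fixed size cost $c$ in the class, $I=[K]$, and any reference rule $\mathcal T$,
$$\mathbb E[Z+c(\hat k)]\le\mathbb E[A_{\hat k}+c(\hat k)]\le\mathbb E[A_{\mathcal T(X)}+c(\mathcal T(X))]\le\mathbb E[Z_{\mathcal T(X)}+c(\mathcal T(X))]+3\varepsilon.$$
There is also a counterpart of the leave-one-out estimator. For a fixed user, let $\alpha_t(x)$ be the mean level selected at $x$ from the menus of round $t$. Then $\frac1n\sum_t\alpha_t(X_t)-\mathbb E[\tilde\alpha\mid D]$ is an average of martingale differences of variance at most one. Its mean square is therefore at most $1/n$.

### 3.2 Optimality of the Coverage Gap

**Reduction from Regression.** If $H(\delta)\lesssim\delta^{-p}$ with $p\le1$, Theorem 3.1 gives a gap of $\tilde O(n^{-1/(2+p)})$. This is the usual rate of nonparametric regression over a class with that entropy, although no preference is ever estimated. The next theorem explains why.

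**Theorem 3.3.** *Let $\mathcal C$ be any class of size costs. Take $\mathcal X=\{2,\dots,K\}$ and the reference rules $\mathcal T(x)=1$ and $\mathcal T(x)=x$. For $c\in\mathcal C$, let $X$ have any law with $c(X)\le1$. Let $R=X$ with conditional probability $c(X)$, and $R=1$ otherwise. Then every procedure satisfies*
$$\mathbb E\,|A_1-c(X)|\le5\,\mathrm{GAP}.$$

Here $D$ is a binary regression sample with regression function $c$. The gap is therefore at least one fifth of the minimax $L^1$ risk of that regression problem. The proof is in Appendix B.

**Sharp Sample Sizes.** Let $n^*(\varepsilon)$ be the least $n$ such that, for every feature space, score and family of at most $M$ reference rules, some procedure has $\mathrm{GAP}\le\varepsilon$.

**Theorem 3.4.** *Let $\varepsilon\le10^{-4}$, $K\ge1/\varepsilon$ and $M\ge2$. For each class below,*
$$\frac{\mathsf d}{C\varepsilon^2}\le n^*(\varepsilon)\le\frac{C\,\big(\mathsf d\log^3(K/\varepsilon)+\log M\big)}{\varepsilon^2}.$$

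| Class | $\mathsf d$ | $n^*(\varepsilon)$ up to logarithms |
|---|---|---|
| Linear size costs | $1$ | $\varepsilon^{-2}$ |
| Convex size costs | $\varepsilon^{-1/2}$ | $\varepsilon^{-5/2}$ |
| All size costs | $\varepsilon^{-1}$ | $\varepsilon^{-3}$ |
| All preferences | $K\varepsilon^{-1}$ | $K\varepsilon^{-3}$ |

The proof is in Appendix C. The lower bounds need only a small gap in expectation, for users that do not depend on $D$. The upper bounds come with all conclusions of Theorem 3.1. Exact validity, data-dependent preferences and conditioning on $D$ thus cost at most logarithmic factors.

**Necessity of Rationality.** Define $n^*_{\rm all}(\varepsilon)$ in the same way, with the size chosen by a reference rule or by an arbitrary measurable function of the menu.

**Theorem 3.5.** *Let $\varepsilon\le1/100$ and $K,M\ge1/\varepsilon$. Then*
$$\tfrac12(16K\varepsilon)^{1/(800\varepsilon)}\le n^*_{\rm all}(\varepsilon)\le(16K\varepsilon)^{C/\varepsilon}+C\varepsilon^{-2}\log M.$$

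The proof is in Appendix D.

**Statistical Insight.** Suppose a user is indifferent between two sizes at their true miscoverages. The user then picks whichever is reported more favorably, so errors of opposite signs do not cancel. Whenever the true miscoverages lie on some user's indifference curves, the procedure must learn them pointwise. This is the regression problem. An arbitrary user can do more: a tight menu identifies the test feature, and the user can then target features individually.

## 4 Related Work

Post-hoc validity of e-values is developed by Grünwald (2024) and Koning (2024), and applied to size control by Gauthier et al. (2025) and Liu et al. (2026). Meghrazi and Li (2026) prove (1) for BCP under a covariance condition. Without that condition they obtain $\mathbb P(Z=1)\le(\mathbb E\tilde\alpha)^{1/2}$. Sarkar and Kuchibhotla (2023) allow the level to be selected from the calibration data, but not separately for each test case. Guarantee (1) for all feature-dependent choices amounts to a conditional guarantee, whose limits are described by Barber et al. (2021).

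The closest work is on decision calibration (Zhao et al., 2021). Noarov et al. (2025) give unbiased forecasts for a specified finite collection of agents. Roth and Shi (2024) and Tang et al. (2025) treat infinite classes of agents. Their bounds are polynomial in the number of actions, which is $K$ here, and their dimension-free results assume smoothed best responses. Theorem 3.1 treats exact best responses and ordinal preferences. It gives the exact inequalities (1) and (2), and for size costs it is polylogarithmic in $K$.

Several of our tools are borrowed. Algorithm 1 is a form of defensive forecasting (Vovk, Takemura and Shafer, 2005). Its inner no-regret loop follows Noarov et al., and its online-to-batch step follows Gupta et al. (2022). Lemma A.1 is the perturbed-leader argument of Kalai and Vempala (2005). The split into scales adapts chaining with brackets (Ossiander, 1987). The observation that rational choice has low statistical complexity is due to Kalai (2003).

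Collina et al. (2026) prove a multicalibration lower bound by forcing accurate prediction of a monotone staircase. Our reduction has the same outline, but obtains accuracy from indifference and needs only two reference rules. Theorem 3.5 is related to the exponential lower bounds for multiclass calibration of Gopalan, Hu and Rothblum (2024).

## 5 Conclusion

The size of a prediction set can be chosen after reading the reported levels, with exact validity and a vanishing gap. For rational users the sample size is polynomial, and for the four classes studied it is set by regression over their preferences. E-values cannot close this gap at any sample size.

**Limitations.** We assume i.i.d. data. The guarantees do not cover a user whose preference depends on private information about the test label. Reported levels may exceed one by at most $2\varepsilon$, and (1) and (2) refer to the untruncated levels. The bounds of Theorem 3.4 match up to logarithms, for $K\ge1/\varepsilon$. Algorithm 1 enumerates nets that are exponentially large for the three nonparametric classes, and its constants are not optimized. We report no experiments.

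## Appendix A: Proof of Theorem 3.1

**Lemma A.1.** *Fix $q$, $x$, $I$, a preference $V$ and $\delta>0$. Under (4), the probability that $V$ has no $\delta$-clear winner is at most $4\delta\log(2K)/\varepsilon$.*

*Proof.* First let the $\zeta_k$ be unconditioned exponentials of mean $\eta=\varepsilon/\log(2K)$. For $k\in I(x)$, let $E_k$ be the event that $V$ selects $k$ when every level is lowered by $\delta$. Let $F_k$ be the event that $k$ is a $\delta$-clear winner.

Given the other coordinates, $E_k=\{\zeta_k\in B\}$ for a Borel set $B\subseteq[0,\infty)$, and $F_k\supseteq\{\zeta_k\in B+2\delta\}$. Hence $\mathbb P(F_k)\ge e^{-2\delta/\eta}\,\mathbb P(E_k)$. The $E_k$ partition the sample space and the $F_k$ are disjoint. So the probability of no clear winner is at most $2\delta/\eta$.

Finally, $\mathbb P(\max_k\zeta_k\le\varepsilon)\ge1-Ke^{-\varepsilon/\eta}=1/2$. Conditioning on this event at most doubles the bound. $\square$

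At $\delta=\delta_j$ the bound equals $2^{-j-1}$. A bet of scale $j$ is therefore active with probability at most $2^{-j}$, for every $x$ and $q$. Since $|g|\le2/\varepsilon$ on $[\varepsilon,2]$, we have $|y_f|\le1/12$.

**Step 1: No bet gains much weight.** The menu does not depend on $r$, so $\sum_rq_r\,y_f(x,q,r)=0$. The inner iterates are therefore probability vectors. Write $G=G_{t,x}$. From $q_r^{m+1}\le1$ we get
$$\sum_{s\le m}\log\big(1+G(q^s,r)/n\big)\le\log K.$$
Using $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we obtain for every $r$
$$\frac1m\sum_{s\le m}G(q^s,r)\le\frac{n\log K}{m}+\frac1{144n}\le\frac1n.$$
The total weight starts below one and grows by a factor of at most $1+1/n$ per round. With $u_{t,f}=y_{t,f}(X_t,R_t)$, it follows that
$$\prod_{t\le n}(1+u_{t,f})\le e/\omega_f.\tag{6}$$

**Step 2: Passage to the population.** Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ observations, and put $\mu_{t,f}=\mathbb E_{t-1}[u_{t,f}-2u_{t,f}^2]$. Since $(1+u)^{-1}\le1-u+2u^2$ for $u\ge-1/2$, we have $\mathbb E_{t-1}[(1+u_{t,f})^{-1}]\le e^{-\mu_{t,f}}$. Thus
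$$N=\sum_f\omega_f\prod_{t\le n}\frac{e^{\mu_{t,f}}}{1+u_{t,f}}$$
has mean at most one. The variable $\Lambda=\max(0,\log N)$ satisfies $\mathbb P(\Lambda>z)\le e^{-z}$ and $\mathbb E\Lambda\le1$. By (6), for all $f$ simultaneously,
$$\sum_{t\le n}\mu_{t,f}\le2\log(1/\omega_f)+1+\Lambda.\tag{7}$$

**Step 3: Decomposition of a user's choice.** Condition on $D$. Fix a user $(I,U)$ and $g\in\mathcal G$. Choose $V_j\in\mathcal V_j$ that $\delta_j$-approximates $U$, and let $f_j=(I,V_0,\dots,V_j,g)$. At the test point, let $S_j$ be the event that $f_j$ is active, and set
$$h=g(\tilde\alpha)\,(Z-\bar q_{\hat k}).$$
The events $S_j$ are disjoint, and their union fails with probability at most $2^{-J-1}$. On $S_j$, the clear winner is $\hat k$ by (3). With $\lambda_j=2^j\varepsilon/24$, this gives
$$y_{t,f_j}(X,R)=\lambda_j\,\mathbb E[\mathbb I_{S_j}h\mid D,t,X,R].$$
By the Cauchy–Schwarz inequality,
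$$y_{t,f_j}(X,R)^2\le\lambda_j^2\,2^{-j}\,\mathbb E[\mathbb I_{S_j}h^2\mid D,t,X,R].$$
The function $y_{t,f_j}$ depends only on the first $t-1$ observations. So $\mu_{t,f_j}$ can be computed with the test point in place of $(X_t,R_t)$. Averaging over $t$ and using (7),
$$\mathbb E\Big[\mathbb I_{S_j}\Big(h-\frac{\varepsilon}{12}h^2\Big)\,\Big|\,D\Big]\le\frac{24\cdot2^{-j}}{n\varepsilon}\big(2\log(1/\omega_{f_j})+1+\Lambda\big).$$
There are at most $3M$ choices of $I$, and $|\mathcal G|\le5/\varepsilon$. Hence
$$\log(1/\omega_{f_j})\le(j+1)\log2+\log(15M/\varepsilon)+\sum_{i\le j}H(\delta_i),$$
which gives
$$\sum_{j\le J}2^{-j}\big(2\log(1/\omega_{f_j})+1+\Lambda\big)\le4\Gamma+2\Lambda.$$
Outside $\bigcup_jS_j$ we use $h\le2/\varepsilon$, which contributes at most $2^{-J}/\varepsilon\le\varepsilon/8$. Therefore, for all users and all $g$,
$$\mathbb E\Big[h-\frac\varepsilon{12}h^2\,\Big|\,D\Big]\le\frac\varepsilon8+\frac{24(4\Gamma+2\Lambda)}{n\varepsilon}.\tag{8}$$
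The right side does not depend on the user. Since $\mathbb E\Lambda\le1\le\Gamma\le n\varepsilon^2/1200$, we conclude, even for a user selected from $D$, that
$$\mathbb E\Big[h-\frac\varepsilon{12}h^2\Big]\le\frac\varepsilon4.\tag{9}$$
By (8), the same bound holds conditionally on $D$ on the event $\{\Lambda\le n\varepsilon^2/1200\}$. This event has the probability stated in the theorem.

**Step 4: The three guarantees.** For $g(a)=\pm\mathbb I(a\le\beta)$ we have $|h|\le1$, so (9) gives
$$\big|\mathbb E[(Z-\bar q_{\hat k})\,\mathbb I(\tilde\alpha\le\beta)]\big|\le\varepsilon/3.$$
Since $\varepsilon\le\tilde\alpha-\bar q_{\hat k}\le2\varepsilon$, this proves (5). Taking $\beta\ge2$ proves (1).

For (2), take $g=g_0$ and put $b=\tilde\alpha-\varepsilon/2$. Then $b\le3/2$, $\tilde\alpha\le2b$ and $\bar q_{\hat k}/b\le1-\varepsilon/3$. If $Z=0$, then
$$h-\frac\varepsilon{12}h^2\ge-1+\frac\varepsilon3-\frac\varepsilon{12}.$$
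If $Z=1$, then $1/b-1/\tilde\alpha\ge\varepsilon/(4b^2)$ gives
$$h-\frac\varepsilon{12}h^2\ge\frac1b-\frac{\varepsilon}{12b^2}-1+\frac\varepsilon3\ge\frac1{\tilde\alpha}-1+\frac\varepsilon3.$$
In both cases $h-\varepsilon h^2/12\ge Z/\tilde\alpha-1+\varepsilon/4$, and (9) yields (2). The conditional statements follow in the same way. $\square$

## Appendix B: Proof of Theorem 3.3

In a *two-rank law*, there are reference rules $\mathrm{lo}(x)<\mathrm{hi}(x)$. The rank equals $\mathrm{hi}(x)$ with probability $p(x)$, and $\mathrm{lo}(x)$ otherwise. Thus $\pi_k$ equals $1$ for $k<\mathrm{lo}$, equals $p$ for $\mathrm{lo}\le k<\mathrm{hi}$, and equals $0$ for $k\ge\mathrm{hi}$.

**Lemma B.1.** *Consider a two-rank law. Suppose that some user in the class satisfies, for a constant $\kappa\ge1$, every $x$ in the support and every $A\in[0,2]^K$,*
$$A_{\hat k}-\pi_{\hat k}\le\kappa A_{\rm hi}-\kappa^{-1}(p-A_{\rm lo})_+.\tag{10}$$
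*Then $\mathbb E|A_{\rm lo}-p|\le(1+2\kappa+2\kappa^2)\,\mathrm{GAP}$.*

*Proof.* Write $\gamma=\mathrm{GAP}$. Given $X$, the menu is independent of $R$, so $\mathbb E[A_{\hat k}-\pi_{\hat k}]\ge-\gamma$. The two reference rules give $\mathbb EA_{\rm hi}\le\gamma$ and $\mathbb E[A_{\rm lo}-p]\le\gamma$. By (10), $\mathbb E(p-A_{\rm lo})_+\le\kappa(\kappa+1)\gamma$. Now apply $|u|=u+2(-u)_+$ to $u=A_{\rm lo}-p$. $\square$

The law in Theorem 3.3 has $\mathrm{lo}=1$, $\mathrm{hi}=x$ and $p=c(x)$. It satisfies $\pi_k+c(k)\ge c(x)$ for every $k$. For the user with cost $c$ and $I=[K]$, we therefore have
$$A_{\hat k}-\pi_{\hat k}\le A_{\hat k}+c(\hat k)-c(x)\le\min\{A_1-c(x),\,A_x\}\le A_x-(c(x)-A_1)_+.$$
This is (10) with $\kappa=1$. $\square$

## Appendix C: Proof of Theorem 3.4

### C.1 Upper bounds

Replacing a cost $c$ by $\min(c,3)$ changes no choice, because levels lie in $[0,2]$ and size 1 is admissible whenever there is a choice. We work with the truncated classes. If $\|c-c'\|_\infty\le\delta$, the corresponding preferences satisfy (3). Assume $\delta\le1/4$.

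*Linear costs.* The slope may be taken in $[0,3]$. Rounding it down to a multiple of $\delta/K$ gives $H(\delta)\le\log(1+3K/\delta)$.

*All costs.* Round $c$ down to a multiple of $\delta$. The result is determined by at most $3/\delta$ crossing positions, so $H(\delta)\le(3/\delta)\log(K+1)$.

*Convex costs.* Split the range of sizes where the untruncated cost is at most 3 into intervals with two properties:

- $c$ varies by at most $\sqrt\delta$ on the interval;
- its increments there are either all at most $\delta/K$, or all within a factor $1+\sqrt\delta$ of one another.

Both $c$ and its increments are nondecreasing, so $O(\delta^{-1/2}\log(K/\delta))$ intervals suffice. On each interval, $c$ is within $\delta$ of its chord. Recording the endpoints and their values, rounded down to multiples of $\delta$, gives $H(2\delta)=O(\delta^{-1/2}\log^2(K/\delta))$.

*All preferences.* Use the grid $\delta\mathbb Z\cap[0,2+\delta]$. Let $\lfloor a\rfloor_\delta$ be the largest grid point not exceeding $a$, or $0$ if $a<0$. Let $V(k,a)$ be the rank of $U(k,\lfloor a\rfloor_\delta)$ among the distinct values of $U$ on $[K]\times\text{grid}$.

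For $a,a'\in[0,2]$ we have $\lfloor a+\delta\rfloor_\delta\ge a$ and $\lfloor a'-\delta\rfloor_\delta\le a'$, so (3) holds. There are at most $4K/\delta$ grid pairs, and $V$ is determined by their ranks. Hence $H(\delta)\le(4K/\delta)\log(4K/\delta)$.

In each case $\Gamma\le C(\mathsf d\log^3(K/\varepsilon)+\log M)$. Theorem 3.1, applied with $\varepsilon/3$, gives the upper bound.

### C.2 Lower bounds

Set $\delta=60\varepsilon$. For each class we construct two-rank laws indexed by $\theta\in\{\pm1\}^d$, with the following properties:

- $X$ is uniform on $d\ge\mathsf d/C$ points, and the rules $\mathrm{lo}$ and $\mathrm{hi}$ do not depend on $\theta$;
- $p_\theta(x)=p_0(x)+\theta_x\delta\in[1/8,7/8]$;
- for each $\theta$, some user in the class satisfies (10) with $\kappa\le3$.

These properties suffice, by Assouad's argument. Flipping one sign changes the law of $D$ by a Kullback–Leibler divergence of at most $40n\delta^2/d$. If $n\le d/(80\delta^2)$, Pinsker's inequality bounds the total variation distance by $1/2$. Pairing the two values of each $\theta_x$ then shows that the average of $\mathbb E_\theta|A_{\rm lo}-p_\theta|$ over $\theta$ is at least $\delta/2=30\varepsilon$. Lemma B.1 bounds the same quantity by $25\,\mathrm{GAP}$. Hence $\mathrm{GAP}\le\varepsilon$ requires $n>d/(80\delta^2)$.

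*Size costs.* We use the laws of Theorem 3.3. For linear costs, take $X=2$ and slope $1/2\pm\delta$. For the other two classes, let $X$ be uniform on $\{2d+2,\dots,3d+1\}$, put $\theta_k=0$ outside this set, and define
$$c_\theta(k)=\Big(\frac{k-1}{4d}\Big)^{\rho}+\theta_k\delta.$$
With $\rho=1$ and $d=\lfloor1/(8\delta)\rfloor$, the increments are at least $1/(4d)-2\delta\ge0$. With $\rho=2$ and $d=\lfloor(32\delta)^{-1/2}\rfloor$, the first increment is positive and the second differences are at least $1/(8d^2)-4\delta\ge0$. In both cases $3d+1\le K$ and $c_\theta(X)\in[1/8,7/8]$.

*All preferences.* Let $L=\lfloor1/(16\delta)\rfloor$. The features are the integer pairs $x=(i,\ell)$ with $1\le i\le K/2$ and $L<\ell\le2L$, so $d=L\lfloor K/2\rfloor$. Set
$$\mathrm{lo}=i,\qquad \mathrm{hi}=i+\ell\le K,\qquad p=\frac{\ell}{4L}+\theta_{i\ell}\,\delta\in\Big[\frac14,\frac34\Big].$$
Put $\theta_{i\ell}=0$ for all other pairs. For $k\in[K]$, let $\psi_k$ be the piecewise linear function with
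$$\psi_k\Big(\frac\ell{4L}+\theta_{k\ell}\,\delta\Big)=\ell\qquad(\ell\in\mathbb Z).$$
Then $\psi_k(0)=0$, the slopes of $\psi_k$ lie in $[8L/3,\,8L]$, and $|\psi_k(a)-4La|\le1/4$. Consequently
$$U(k,a)=k+\psi_k(a)+K\,\mathbb I(a>3/4)$$
is nondecreasing in both arguments. It satisfies $U(\mathrm{lo},p)=U(\mathrm{hi},0)=\mathrm{hi}$, and $U(k,\pi_k)\ge\mathrm{hi}$ for every $k$. We verify (10) with $\kappa=3$ and $I=[K]$.

Suppose $A_{\rm lo}<p$. Then
$$U(\hat k,A_{\hat k})\le U(\mathrm{lo},A_{\rm lo})\le\mathrm{hi}-\tfrac{8L}3(p-A_{\rm lo})<K,$$
so $A_{\hat k}\le3/4$. If $\hat k<\mathrm{lo}$, then $A_{\hat k}-\pi_{\hat k}\le-1/4\le-(p-A_{\rm lo})/3$. If $\hat k\ge\mathrm{lo}$, then $\pi_{\hat k}\le3/4$, and therefore
$$\psi_{\hat k}(\pi_{\hat k})-\psi_{\hat k}(A_{\hat k})\ge\tfrac{8L}3(p-A_{\rm lo}).$$
The upper bound on the slopes again gives $A_{\hat k}-\pi_{\hat k}\le-(p-A_{\rm lo})/3$.

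Suppose $A_{\rm lo}\ge p$. We need $A_{\hat k}-\pi_{\hat k}\le3A_{\rm hi}$. This is immediate if $A_{\rm hi}>3/4$ or $A_{\hat k}\le\pi_{\hat k}$. Otherwise,
$$\tfrac{8L}3(A_{\hat k}-\pi_{\hat k})\le U(\hat k,A_{\hat k})-U(\hat k,\pi_{\hat k})\le U(\mathrm{hi},A_{\rm hi})-\mathrm{hi}\le8LA_{\rm hi}.\qquad\square$$

## Appendix D: Proof of Theorem 3.5

**Lower bound.** Let $L=\lfloor1/(100\varepsilon)\rfloor\ge1/(200\varepsilon)$ and $b=\lfloor(K-2)/L\rfloor\ge16K\varepsilon\ge16$. A Hamming ball of radius less than $L/2$ in $[b]^L$ has at most $2^Lb^{L/2}$ points. Greedy selection therefore gives a set $\mathcal X\subseteq[b]^L$ with pairwise distances at least $L/2$ and $|\mathcal X|\ge b^{L/4}$.

Let $X$ be uniform on $\mathcal X$, and put $\mathcal T_i(x)=1+(i-1)b+x_i\in\{2,\dots,K-1\}$. The reference rules are $\mathcal T_i$ and $\mathcal T_i-1$ for $i\le L$.

Fix $\theta\in\{0,1\}^{\mathcal X}$. Given $X=x$, let $R=\mathcal T_i(x)$ with probability $1/(2L)$ for each $i$. With the remaining probability $1/2$, let $R=K$ if $\theta_x=1$ and $R=1$ otherwise. Thus $\pi_1(x)=(1+\theta_x)/2$.

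Suppose the gap is at most $\varepsilon$. Let $\bar A=\mathbb E[\pi(X)\mid A]$ and $\Delta=A-\bar A$. The choices $\arg\max_k\Delta_k$ and $\arg\min_k\Delta_k$ are functions of the menu, so
$$\mathbb E\max_k\Delta_k\le\varepsilon,\qquad \mathbb E\big[\max_k\Delta_k-\min_k\Delta_k\big]\le2\varepsilon.\tag{11}$$
Since $\Delta_K=A_K\ge0$, these bounds also give $\mathbb E|\Delta_1|\le3\varepsilon$.

The reference rules give $\mathbb E[A_{\mathcal T_i(X)-1}-A_{\mathcal T_i(X)}]\ge1/(2L)-2\varepsilon$. Let $X'$ be a conditionally independent copy of $X$ given $A$. For $k$ in the range of $\mathcal T_i$,
$$\bar A_{k-1}-\bar A_k=\frac{\mathbb P(\mathcal T_i(X')=k\mid A)}{2L}.$$
Together with (11), this yields
$$\frac{\mathbb P(X'_i=X_i)}{2L}=\mathbb E\big[\bar A_{\mathcal T_i(X)-1}-\bar A_{\mathcal T_i(X)}\big]\ge\frac1{2L}-4\varepsilon,$$
where $X_i$ and $X_i'$ now denote coordinates. Each coordinate thus differs with probability at most $8L\varepsilon$. The distance property gives $\mathbb P(X'\ne X)\le16L\varepsilon$. Hence, for every $\theta$,
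$$\mathbb E|A_1-\pi_1(X)|\le\mathbb E|\Delta_1|+\mathbb E|\pi_1(X')-\pi_1(X)|\le3\varepsilon+8L\varepsilon<\tfrac18.$$

Now let $\theta$ be uniform and suppose $n\le|\mathcal X|/2$. With probability at least $1/2$, the test feature does not occur in $D$. On that event $\theta_X$ is a fair bit independent of the menu, so the mean error is at least $1/4$. The overall mean error is then at least $1/8$, a contradiction. Therefore $n>b^{L/4}/2$, which gives the lower bound.

**Upper bound.** Replace (4) by $A_k=\varepsilon\lceil\bar q_k/\varepsilon\rceil+\varepsilon$. These menus are nonincreasing and still satisfy $\bar q_k+\varepsilon\le A_k\le\bar q_k+2\varepsilon$. With $\ell=\lceil1/\varepsilon\rceil$, their number is at most
$$N_0=\binom{K+\ell}{\ell}\le\big(e(K\varepsilon+1)\big)^\ell.$$
Run Algorithm 1 with bets of scale 0 only, each always active. Use one bet for each $g\in\mathcal G$ and each reference rule or map from these menus to $[K]$. Steps 1–4 of Appendix A then apply with $\Gamma=\log(100M/\varepsilon)+N_0\log K$. Replacing $\varepsilon$ by $\varepsilon/3$ gives the stated bound. $\square$
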